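\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Dt}{\Delta t}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\MC}{\mathrm{MC}}
\renewcommand{\Re}{\operatorname{Re}}

\title{The memory of a gradient stable coupled oscillatory RNN:\\ A sharp trade-off between weights, gradients and recall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analysis of the coupled oscillatory recurrent neural network (coRNN) considers $N$ steps on a unit time interval and recurrent weights of norm at most about $N^{1-r}$. We determine how much such a network can remember if its hidden state Jacobians are at most $N^g$ with overwhelming probability, for $0<r<1$ and $g>0$. For independent uniform inputs, unit frequency and damping, and affine readouts of norm at most a large fixed power of $N$, the largest memory capacity over all widths is
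\[
N^{\min\{1,\ \max\{1-r,\ 2-3r+2g\}\}+o(1)}.
\]
Almost all inputs can be recalled if $g>(3r-1)/2$, and only a vanishing fraction if $g<(3r-1)/2$. At $r=1/2$, the value monitored in the original experiments, the threshold is Jacobian growth $N^{1/4}$. For arbitrarily slow polynomial Jacobian growth, the threshold is weight norm $N^{2/3}$. The upper bound uses a holomorphic interpolation between reorderings of the input. The matching networks have polynomial width and are analyzed in exact arithmetic. They exceed capacity $N^{1-r}$ by means of a cascade of phase-doubling oscillators.
\end{abstract}

\section{Introduction}
A recurrent neural network (RNN) that processes a long sequence has to retain its inputs, and it has to keep its gradients under control so that it can be trained. A successful approach to the second requirement is to discretize a well-behaved differential equation with a small time step. The \emph{coupled oscillatory RNN} (coRNN) of \citet{cornn} is a prominent example. Its analysis takes $N$ steps of size $\Dt=1/N$ and restricts the recurrent weights to norm about $N^{1-r}$, with $\frac12\le r\le1$. The case for the expressivity of the restricted network is made by heuristics and experiments.

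Existing theory does not say what this restriction costs in memory. Networks of oscillators are universal and can approximate time delays \citep{universal}, but this result puts no bound on the weights. The classical limit on the \emph{memory capacity} of an RNN is its number of state variables \citep{jaeger,dambre}, which is no limit for a wide network. It is thus conceivable that a sufficiently wide coRNN satisfies the weight condition, has bounded gradients, and recalls all of its inputs.

In this article, we rule this out for readouts of polynomial norm and find the exact exponent of the trade-off. For independent inputs, weights of norm $L$ and Jacobians of norm at most $G$, we prove that the capacity is at most of order
\begin{equation}\label{eq:law}
L\log N+\frac{G^2L^3}{N}\log^2N,
\end{equation}
\emph{whatever the width, the input weights and the biases}. For uniformly distributed inputs, $L=N^{1-r}$ with $0<r<1$, and $G=N^g$ with $g>0$, we construct networks that attain the smaller of \eqref{eq:law} and $N$, up to a factor $N^{o(1)}$. In both statements the Jacobian bound may fail on a set of inputs of superpolynomially small probability. The second term in \eqref{eq:law} shows that gradient growth can be traded for memory, and that the gain is quadratic in $G$.

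\section{The RNN and its memory capacity}
As in the main analysis of \citet{cornn}, we set the frequency and damping parameters to $1$ and work on the time interval $[0,1]$. With $\Dt=1/N$, $\sigma=\tanh$ and $y_0=z_0=0\in\R^m$, the network is
\begin{equation}\label{eq:rnn}
\begin{aligned}
y_n&=y_{n-1}+\Dt\,z_n,\\
z_n&=z_{n-1}+h\left[\sigma(Wy_{n-1}+\cW z_{n-1}+Vu_n+b)-y_{n-1}-z_{n-1}\right].
\end{aligned}
\end{equation}
Implicit damping corresponds to $h=\Dt/(1+\Dt)$ and explicit damping to $h=\Dt$. Our results hold for both. We write $X_n=(y_n,z_n)$, and $\|\cdot\|$ denotes the maximum norm and the operator norms that it induces. The weight condition of \citet[eq.~(8)]{cornn} is
\begin{equation}\label{eq:weights}
\frac{\Dt}{1+\Dt}\max\left\{1+\|W\|,\ \|\cW\|\right\}\le\Dt^r.
\end{equation}
We allow any $0<r\le1$ and put $L=N^{1-r}$. Condition \eqref{eq:weights} holds if $1+\|W\|\le L$ and $\|\cW\|\le L$, and it implies $\|W\|+\|\cW\|\le4L$. There is no restriction on $m$, $V$ or $b$.

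Unless stated otherwise, the inputs $u_1,\dots,u_N$ are independent and uniform on $[-\sqrt3,\sqrt3]$, so that they have variance $1$. We call the network \emph{$G$-stable} if
\begin{equation}\label{eq:stable}
\max_{0\le l\le n\le N}\left\|\frac{\partial X_n}{\partial X_l}\right\|\le G
\end{equation}
with probability at least $1-\exp(-\log^3N)$. For readouts of norm at most $R$, the \emph{recall} of the $i$-th input and the \emph{memory capacity} are
\begin{equation}\label{eq:mc}
Q_i(R)=1-\min_{\|c\|_1\le R,\ c_0\in\R}\E\left(c^\top X_N+c_0-u_i\right)^2\in[0,1],
\qquad \MC(R)=\sum_{i=1}^NQ_i(R).
\end{equation}
This is the capacity of \citet{jaeger}, on a finite horizon and with a bound on the readout.

Throughout, $N$ is sufficiently large. Positive constants $c,C$ and those in $O(\cdot)$ may depend on fixed exponents such as $r$, but not on $N$, $m$ or the network.

\paragraph{Motivation and background.}
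For $r<1$, stability is a separate requirement from \eqref{eq:weights}. The estimate $1+3(n-l)\Dt^r$ for the Jacobians in \citet[eq.~(14)]{cornn} is a first-order expansion of $(1+3\Dt^r)^{n-l}$, and need not hold when $(n-l)\Dt^r$ is large. For instance, if $m=1$, $W=V=b=0$ and $\cW=L$, each step has Jacobian determinant $1+h(L-1)$, so the Jacobians reach $e^{cL}$. We therefore treat $G$ as a parameter and ask what the best $G$-stable network can do.

The following heuristic explains \eqref{eq:law}. The recurrent part of the argument of $\sigma$ varies on the time scale $1/L$, which suggests that about $L$ time windows can be told apart. However, finer information about timing is present in the state, since moving one input by one step changes the state by about $L\Dt^2$. A $G$-stable network responds almost linearly to changes smaller than $(GL)^{-2}$. Hence it can start to process the position of an input nonlinearly once that position changes by $N^2/(G^2L^3)$ steps. This gives $G^2L^3/N$ windows.

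\paragraph{Related work.}
The bound on capacity by the number of state variables is due to \citet{jaeger}, with extensions by \citet{dambre} and \citet{gonon}. \citet{francois} show that a linear RNN with $S$ states has error at least $1-S/(K+1)$ when recalling white noise at lag $K$, and give nearly matching filters. \citet{ganguli} and \citet{toyoizumi} relate memory to width in the presence of noise. All these limits disappear as the width grows.

Width-independent obstructions are known for slowly decaying memory \citep{wang,song}. The closest to our upper bound is that of \citet{song}, who bounds the covariances between the output of a uniformly contractive RNN and its inputs, and then projects onto linear functions of the inputs. We use the same projection. Our networks need not be contractive and the covariances need not decay, so we prove instead that they vary smoothly with the lag. \citet{munigety} studies a trade-off between memory and stability for oscillators as the damping varies, using linearization and measured Lyapunov exponents. \citet{qian} prove a trade-off between activity and sensitivity for linear networks that recall a single stimulus. We know of no earlier sharp bound, over all widths, on the capacity of a nonlinear RNN in terms of the growth of both its weights and its Jacobians.

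Our constructions draw on several known ideas: Fourier synthesis of delays by oscillators \citep{universal}, embedding of vector fields in recurrent networks \citep{funahashi}, emulation of polynomials by smooth activations \citep{mhaskar}, amplifying feedforward chains \citep{ganguli}, and doubling of oscillations by composition \citep{telgarsky}. The new point is a schedule of amplitudes that combines them at the optimal cost in Jacobian norm.

\section{Rigorous analysis of the memory capacity}
Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $0<r<1$, $g>0$ and $\beta\ge15$. Let $\MC^*$ be the supremum of $\MC(N^\beta)$, for independent uniform inputs, over all $N^g$-stable networks \eqref{eq:rnn} of any width that satisfy \eqref{eq:weights}. Then
\begin{equation}\label{eq:main}
\MC^*=N^{\mu(r,g)+o(1)},\qquad \mu(r,g)=\min\big\{1,\ \max\{1-r,\ 2-3r+2g\}\big\}.
\end{equation}
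Moreover, $\MC^*=\Theta(N^{1-r}\log N)$ if $g<r-\frac12$, and $\MC^*=(1-o(1))N$ if $g>\frac{3r-1}{2}$. All lower bounds are attained by networks of width polynomial in $N$.
\end{theorem}

It follows from one upper bound and two constructions. Their complete proofs are in the supplementary material ({\bf SM}).

\paragraph{Upper bounds on the recall.}
The upper bound does not depend on the input distribution.

\begin{proposition}\label{prop:upper}
Fix $0<r\le1$ and $\beta>0$. Let the inputs be independent and identically distributed with mean $0$ and variance $1$. For every $G\ge1$, every $G$-stable network satisfying \eqref{eq:weights} has
\begin{equation}\label{eq:upper}
\MC(N^\beta)\le C\left(L\log N+\frac{G^2L^3}{N}\log^2N\right).
\end{equation}
For each $N/4\le i\le3N/4$, the recall $Q_i(N^\beta)$ is at most $1/N$ times the right-hand side.
\end{proposition}

\emph{Sketch of the proof.} Let $a_i=\E[u_i\,c^\top X_N]$. The $k$-th finite difference of this sequence is the expectation of an alternating sum over the $2^k$ ways of placing $k$ neighboring inputs before or after a distinguished one. We interpolate these orderings by a holomorphic function of $k$ variables. The interpolation is by conjugation, so the terms of first order in $\Dt$ do not depend on the variables. The function therefore extends to a large polydisc, and Cauchy's estimate makes the alternating sum tiny for $k\approx\log N$. Thus $(a_i)$ is close to a piecewise polynomial of low degree, and Bessel's inequality bounds the capacity by the dimension of the space of such sequences. See {\bf SM}\S\ref{sm:upper}.

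\paragraph{Attaining the first term.}
For the first term in \eqref{eq:upper}, no gradient growth is needed.

\begin{proposition}\label{prop:gate}
Fix $0<r<1$. There is a network of polynomial width that satisfies \eqref{eq:weights}, satisfies \eqref{eq:stable} with $G=O(1)$ for all inputs in $[-\sqrt3,\sqrt3]^N$, and has $Q_i(N^{15})\ge cN^{-r}\log N$ for every $i$.
\end{proposition}

Here one neuron serves as a clock and opens the others in turn. The readout gains the logarithm by deconvolution. See {\bf SM}\S\ref{sm:gate}.

\paragraph{Attaining the second term.}
The next construction converts gradient growth into memory at the best possible rate.

\begin{proposition}\label{prop:cascade}
Fix $0<r<1$, $g>0$ and $\mu'\le1$ with $1-r<\mu'<2-3r+2g$. There is an $N^g$-stable network of polynomial width that satisfies \eqref{eq:weights} and has
\[
Q_i(N^{15})\ge cN^{\mu'-1}\qquad\text{for all }N/4\le i\le3N/4.
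\]
If $\mu'=1$, then $Q_i(N^{15})\ge1-C/N$ for all $i\le N-N/\log N$.
\end{proposition}

\emph{Sketch of the proof.} We divide the input range into so many bins that each typically receives at most one input. A module attached to a bin records the arrival time $i$ as a small phase $\alpha\cos(\omega i+\varphi)$, where $\alpha$ and $\omega$ are of order $L/N$. It then squares the corresponding complex number $D$ times, which multiplies the phase by $2^D$.

To keep the Jacobians below $G$, the signal has amplitude $2^{-d}$ after $d$ squarings, and is amplified by at most $G$ before the next one. Up to a factor that we can make an arbitrarily small power of $N$, the weights allow a squaring coefficient of size $L$. So the last squaring is possible if $2^{-D}\lesssim L(G2^{-D})^2$, that is, if $2^D\lesssim G^2L$. The output then contains frequencies up to $2^D\alpha\omega\approx G^2L^3/N^2$ as a function of $i$, and the readout combines them into a narrow filter. All signals are carried by a fast rotation, which keeps the Jacobians of the individual neurons from accumulating. See {\bf SM}\S\ref{sm:cascade}.

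\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:upper} and the trivial bound $\MC\le N$ give the upper bound in \eqref{eq:main}. If $g\le r-\frac12$, then $\mu=1-r$ and Proposition \ref{prop:gate} gives the lower bound. When this inequality is strict, the first term in \eqref{eq:upper} dominates, so the bounds match up to constants. If $g>r-\frac12$, apply Proposition \ref{prop:cascade} with $\mu'$ arbitrarily close to $\mu$. If $g>\frac{3r-1}2$, we may take $\mu'=1$.
\end{proof}

\section{Consequences for coRNN}
We spell out three cases in the setting of Theorem \ref{thm:main}. \emph{Full recall} means capacity $(1-o(1))N$.

\paragraph{Bounded gradients.}
In the whole range $\frac12\le r\le1$ of \citet{cornn}, a network with bounded Jacobians has capacity $O(N^{1-r}\log^2N)$. It explains only a fraction $O(N^{-r}\log^2N)$ of the variance of the middle input. More generally, Jacobians of size $N^{o(1)}$ force capacity $o(N)$ for every $r>\frac13$. For $r\le\frac13$, full recall is possible with Jacobians $N^g$ for every $g>0$. The critical weight norm is therefore $N^{2/3}$, well below the norm $N$ at which the recurrence can change an activation by order one in a single step.

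\paragraph{The exponent $r=\frac12$.}
This is the value for which \citet{cornn} monitor \eqref{eq:weights} during training. Here $\mu=\min\{1,\frac12+2g\}$. Full recall is possible for $g>\frac14$, and the capacity is $o(N)$ for $g<\frac14$.

\paragraph{The original Jacobian estimate.}
Consider the networks that are $G$-stable with $G=1+3N^{1-r}$, the largest value of the estimate in \citet[eq.~(14)]{cornn}. By Proposition \ref{prop:upper} and Theorem \ref{thm:main} with $g=1-r$, their optimal capacity has exponent $\min\{1,\max\{1-r,4-5r\}\}$. Full recall is possible for $r<\frac35$, and the capacity is $o(N)$ for $r>\frac35$.

\section{Discussion}
We have found the exponent of the largest memory capacity of coRNN under polynomial bounds on its weights, Jacobians and readout. Under the original weight condition, no width allows full recall with bounded gradients. Proposition \ref{prop:upper} uses the architecture only through the boundedness of the states and the local bounds \eqref{eq:local} on the holomorphic extension of the vector field. It therefore applies to any recurrence $X\mapsto X+\Dt f_u(X)$ with these properties.

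The results have several limitations. We take $N\Dt=1$, as in the theory of \citet{cornn}, whereas their experiments use longer time intervals. Our constructions use exact arithmetic and a width and readout norm of high polynomial degree. They show that the upper bound cannot be improved by a power of $N$, but say nothing about what training finds. The cascade is proved stable with overwhelming probability, not for every input sequence. It also relies on the inputs being distinct, and we do not know whether the second term in \eqref{eq:upper} can be attained for binary inputs. Finally, at $g=(3r-1)/2$ we determine the exponent but not whether full recall is possible.

\appendix
\newpage
\begin{center}{\bf Supplementary Material}\end{center}
Auxiliary notation is local to each section, except that \S\ref{sm:prelim} serves both constructions.

\section{Proof of Proposition \ref{prop:upper}}\label{sm:upper}

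\subsection{Complex perturbations of a trajectory}
One step of \eqref{eq:rnn} is the map $T_u(X)=X+\Dt f_u(X)$, where $f_u=(f_u^y,f_u^z)$ and
\[
f_u^z=\frac h\Dt\left[\sigma(Wy+\cW z+Vu+b)-y-z\right],\qquad f_u^y=z+\Dt f_u^z.
\]
Whenever the activations have modulus at most $1$, we have $\|f_u(X)\|\le1+3\|X\|$. Hence every real trajectory satisfies $\|X_n\|\le(e^3-1)/3<7$.

Let $X$ be real with $\|X\|\le7$. On the complex ball of radius $1/(8L)$ about $X$, the arguments of $\sigma$ have imaginary part at most $1/2<\pi/4$ in modulus, so $|\sigma|\le1$. Thus $f_u$ is holomorphic and bounded by $25$ there. Cauchy's estimates along complex lines and planes give
\begin{equation}\label{eq:local}
\|f_u\|\le25,\quad\|Df_u\|\le CL,\quad\|D^2f_u\|\le CL^2\quad\text{on the ball of radius }\tfrac1{16L}\text{ about }X,
\end{equation}
with an absolute constant $C$.

\begin{lemma}\label{lem:tube}
Let $\rho=c/(GL)^2$ with a small absolute constant $c$. Suppose that \eqref{eq:stable} holds for a given input sequence. If $X_l$ is replaced by $X_l+e$, with $e\in\C^{2m}$ and $\|e\|\le\rho$, then all later states are holomorphic in $e$ and move by at most $2G\|e\|\le1$.
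\end{lemma}

\begin{proof}
Let $e_n$ be the displacement at time $n$, and suppose that the bound holds before time $n$. As $2G\rho<1/(16L)$, \eqref{eq:local} gives
\[
e_j=DT_{u_j}(X_{j-1})e_{j-1}+O(\Dt L^2\|e_{j-1}\|^2),\qquad l<j\le n.
\]
By variation of constants and \eqref{eq:stable}, $\|e_n\|\le G\|e\|+CGL^2(2G\|e\|)^2\le2G\|e\|$.
\end{proof}

\subsection{Interpolation between orderings}
Put $R=N^\beta$ and $k=\lceil(\beta+2)\log N\rceil$. With a large absolute constant $C_1$, define $\Lambda$ by
\begin{equation}\label{eq:Lambda}
\Lambda^{-1}=C_1\left(kL\Dt+k^2G^2L^3\Dt^2\right).
\end{equation}
We must show that $\MC(R)\le CN/\Lambda$, and that $Q_i(R)\le C/\Lambda$ for $N/4\le i\le3N/4$. Both are trivial if $\Lambda<20$, so assume $\Lambda\ge20$. Fix a readout with $\|c\|_1\le R$, and let $a_i=\E[u_i\,c^\top X_N]$ and $\Delta a_i=a_{i+1}-a_i$.

\begin{lemma}\label{lem:diff}
For $1\le i\le N-k$,
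\[
|\Delta^ka_i|\le R(2/\Lambda)^k+7R\,2^k\exp\left(-\tfrac12\log^3N\right).
\]
\end{lemma}

\begin{proof}
Fix the inputs. Write $X=X_{i-1}$, $u=u_i$, and $v_j=u_{i+k+1-j}$, $f_j=f_{v_j}$ for $1\le j\le k$. For $s\in\C^k$ with $\|s\|\le\Lambda$, first define
\[
x_0=X,\qquad x_j=x_{j-1}+s_j\Dt f_j(x_{j-1})\quad(j=1,\dots,k),\qquad x_k'=T_u(x_k).
\]
Then, for $j=k,\dots,1$, define $\tilde x_j$ and $x_{j-1}'$ by
\begin{equation}\label{eq:back}
\tilde x_j+s_j\Dt f_j(\tilde x_j)=x_j',\qquad x_{j-1}'=T_{v_j}(\tilde x_j).
\end{equation}
Each of these $3k+1$ moves has length at most $25\Lambda\Dt$, and $k\Lambda\Dt\le1/(C_1L)$. So for large $C_1$, all points lie within $100k\Lambda\Dt\le1/(32L)$ of $X$. The implicit equation is solved by iterating $x\mapsto x_j'-s_j\Dt f_j(x)$, which maps the ball in \eqref{eq:local} into itself with Lipschitz constant $C\Lambda L\Dt\le\frac12$. The solution is unique in that ball. As a uniform limit of the iterates, it is holomorphic in $s$.

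Next, let $e_j=x_j'-x_j$, so that $e_k=\Dt f_u(x_k)$. From \eqref{eq:back},
\[
\tilde x_j-x_{j-1}=e_j-s_j\Dt\left(f_j(\tilde x_j)-f_j(x_{j-1})\right).
\]
Hence $\|\tilde x_j-x_{j-1}\|\le2\|e_j\|$ and
\[
e_{j-1}=e_j+\Dt f_j(\tilde x_j)+O(\Lambda L\Dt\|e_j\|).
\]
Since $k\Lambda L\Dt\le1$, it follows that $\|e_j\|\le Ck\Dt$ for all $j$. Also, $f_j(\tilde x_j)=f_j(X)+O(k\Lambda L\Dt)$, and likewise for $f_u(x_k)$. Summing over $j$ gives
\begin{equation}\label{eq:cancel}
x_0'(s)=X+\Dt\Big(f_u(X)+\sum_{j=1}^kf_j(X)\Big)+O(k^2\Lambda L\Dt^2),
\end{equation}
with an absolute implied constant. The main term does not depend on $s$. By \eqref{eq:Lambda}, we obtain $\|x_0'(s)-x_0'(0)\|\le\rho$ for large $C_1$.

At a vertex $s\in\{0,1\}^k$, the construction runs the RNN on a rearrangement of the inputs. Indeed, if $s_j=1$, then $x_j=T_{v_j}(x_{j-1})$ and $x_{j-1}'=x_j'$. If $s_j=0$, then $x_j=x_{j-1}$ and $x_{j-1}'=T_{v_j}(x_j')$. So $v_j$ is read before $u$ exactly when $s_j=1$, and $u$ is read at time $i+|s|$, where $|s|=\sum_js_j$. The vertex $s=0$ gives the original order, so $x_0'(0)=X_{i+k}$.

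Let $\Phi(s)$ be $c^\top$ times the final state obtained from $x_0'(s)$ with the inputs $u_{i+k+1},\dots,u_N$. Every fixed rearrangement preserves the law of the inputs, so $\E[u\Phi(s)]=a_{i+|s|}$ at each vertex. Therefore
\[
\Delta^ka_i=\E[u\Sigma],\qquad\Sigma=\sum_{s\in\{0,1\}^k}(-1)^{k-|s|}\Phi(s).
\]
Suppose that the original sequence satisfies \eqref{eq:stable}. By Lemma \ref{lem:tube}, $\Phi$ is holomorphic and $|\Phi-\Phi(0)|\le R$ on the polydisc of radius $\Lambda$. Cauchy's estimate gives
\[
|\Sigma|=\Big|\int_{[0,1]^k}\partial_1\cdots\partial_k\Phi\,ds\Big|\le R(\Lambda-1)^{-k}\le R(2/\Lambda)^k.
\]
On the remaining event, of probability at most $\exp(-\log^3N)$, we use $|\Sigma|\le7R2^k$. The lemma follows from $\E u^2=1$ and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{From smoothness to capacity}
Let $w=\min\{\lfloor k\Lambda/(2e^2)\rfloor,\lfloor N/4\rfloor\}$. Then $k/w\le C/\Lambda$, because $k/N\le1/\Lambda$. Let $I\subset\{1,\dots,N\}$ be an interval of at most $w$ integers. By Newton's forward difference formula, $(a_j)_{j\in I}$ differs in each entry from a polynomial of degree less than $k$ by at most $\binom wk\max_j|\Delta^ka_j|$. We use $\binom wk\le(ew/k)^k$ for the first term of Lemma \ref{lem:diff} and $\binom wk\le N^k$ for the second. The error is then at most
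\[
Re^{-k}+7R(2N)^k\exp\left(-\tfrac12\log^3N\right)\le2N^{-2}.
\]
Let $\Pi$ be the orthogonal projection of $\ell^2(I)$ onto the polynomials of degree less than $k$. The $i$-th coordinate vector has distance $\sqrt{1-\Pi_{ii}}$ from this subspace. The inputs are centered and orthonormal, so for $i\in I$ Bessel's inequality gives
\[
\E(c^\top X_N+c_0-u_i)^2\ge\sum_{j\in I}(a_j-\mathbf 1_{j=i})^2\ge\left(\sqrt{1-\Pi_{ii}}-2N^{-3/2}\right)_+^2.
\]
As $\Pi$ does not depend on the readout, we conclude that
\[
Q_i(R)\le\Pi_{ii}+4N^{-3/2},\qquad\sum_{i\in I}\Pi_{ii}\le k.
\]
Partitioning $\{1,\dots,N\}$ into such intervals gives $\MC(R)\le k\lceil N/w\rceil+4\le CN/\Lambda$.

For the individual bound, note that some relative position in an interval of length $w$ has diagonal entry at most $k/w$. If $N/4\le i\le3N/4$, we can translate the interval inside $\{1,\dots,N\}$ so that $i$ occupies this position. Thus $Q_i(R)\le C/\Lambda$. \qed

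\section{Two facts used in the constructions}\label{sm:prelim}

\paragraph{Linear filters.}
Suppose that an affine readout of norm at most $R$ is within $L^2$-distance $C/N$ of $\sum_lf(l)u_l$, where $f(i)=1$. Put $\|f\|_2^2=\sum_lf(l)^2\ge1$. The filter divided by $\|f\|_2^2$ predicts $u_i$ with mean square error $1-\|f\|_2^{-2}$. Dividing the readout by the same number, we obtain
\begin{equation}\label{eq:filter}
Q_i(R)\ge\|f\|_2^{-2}-C/N.
\end{equation}

\paragraph{The response of one neuron.}
If $\sigma_n$ is the activation of a neuron at step $n$, its state satisfies
\begin{equation}\label{eq:neuron}
\binom{y_n}{z_n}=M\binom{y_{n-1}}{z_{n-1}}+h\binom{\Dt}{1}\sigma_n,\qquad
M=\mathrm I+\Dt\begin{pmatrix}0&1\\-1&-1\end{pmatrix}+O(\Dt^2).
\end{equation}
The sequence $(M^n)_{0\le n\le N}$ has supremum and total variation $O(1)$. Comparing it with the matrix exponential gives $z_n=\Dt\sum_{l\le n}\kappa_{n-l}\sigma_l$, where
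\[
\kappa_n=e^{-t/2}\left(\cos\tfrac{\sqrt3t}2-\tfrac1{\sqrt3}\sin\tfrac{\sqrt3t}2\right)+O(\Dt),\qquad t=n\Dt.
\]
The main term decreases on $[0,1]$ from $1$ to a value above $0.12$. Hence $\frac1{10}\le\kappa_n\le2$ for $0\le n\le N$.

\section{Proof of Proposition \ref{prop:gate}}\label{sm:gate}
The clock neuron has the constant activation $\sigma(1)$. Let $\tau_l$ be $L$ times its velocity at time $l-1$. By \S\ref{sm:prelim},
\begin{equation}\label{eq:clock}
cL\Dt\le\tau_{l+1}-\tau_l\le2L\Dt,\qquad0\le\tau_l\le2N.
\end{equation}
For each $x$ in the grid of mesh $N^{-5}$ in $[-N^2,N^2]$, add a gate neuron with activation $\sigma(\tau_l-x+N^{-5}u_l)$ at step $l$. Then $W=0$ and $\|\cW\|=L$, so \eqref{eq:weights} holds.

The diagonal blocks of the Jacobians are powers of $M$. The only other nonzero blocks lead from the clock to a gate. By \eqref{eq:clock}, they have norm at most
\[
C\sum_lL\Dt\,\sigma'(\tau_l-x+N^{-5}u_l)\le C\sum_lL\Dt\,e^{-2|\tau_l-x|}\le C.
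\]

After subtracting a constant and multiplying by $N^6$, the final velocity of a gate is
\begin{equation}\label{eq:feature}
\sum_l\kappa_{N-l}\,\sigma'(\tau_l-x)\,u_l+O(N^{-4}).
\end{equation}
Fix a real even Schwartz function $K_0$ with $K_0(0)=1$ and Fourier transform supported in $[-1,1]$. Let $K(x)=K_0(x\log N)$. The Fourier transform of $\sigma'=\operatorname{sech}^2$ is $\pi\xi/\sinh(\pi\xi/2)$. So $K=\sigma'*\phi$, where $\hat\phi(\xi)=\hat K(\xi)\sinh(\pi\xi/2)/(\pi\xi)$. The function $\hat\phi$ is supported in $|\xi|\le\log N$, and it and its first two derivatives are $O(N^{\pi/2})$. Hence
\[
|\phi(x)|+|\phi'(x)|\le CN^2/(1+x^2).
\]
It follows that the Riemann sum on our grid for
\[
K(\tau_l-\tau_i)=\int\sigma'(\tau_l-x)\phi(x-\tau_i)\,dx
\]
has error $O(N^{-3})$ and coefficients of total modulus $O(N^2)$. We combine the quantities \eqref{eq:feature} with these coefficients and divide by $\kappa_{N-i}$. This is a readout of norm $O(N^8)$ that equals
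\[
\sum_lf(l)u_l+O(N^{-2}),\qquad f(l)=\frac{\kappa_{N-l}}{\kappa_{N-i}}K(\tau_l-\tau_i).
\]
We have $f(i)=1$, and \eqref{eq:clock} gives $\|f\|_2^2\le C(1+N/(L\log N))\le CN^r/\log N$. Now apply \eqref{eq:filter}. \qed

\section{Proof of Proposition \ref{prop:cascade}}\label{sm:cascade}
We first analyze an ideal module, then realize it by neurons of the form \eqref{eq:rnn}, and finally assemble the network and its readout.

\subsection{Parameters}
Fix $\varepsilon>0$ with $\varepsilon<g$, $2\varepsilon<1-r$ and $5\varepsilon\le2-3r+2g-\mu'$. With a constant $C_0\ge1$ to be chosen in Lemma \ref{lem:real}, set
\[
A=N^{-\varepsilon},\quad\Gamma=N^{g-\varepsilon},\quad\nu=\frac{\log^4N}N,\quad\lambda=\frac L{C_0},\quad\eta=\lambda h,\quad H=\lfloor N^{\mu'}\rfloor,\quad k=\Big\lceil\frac{4\pi H}{\eta N}\Big\rceil.
\]
Then $\eta$ is of order $N^{-r}$, $k\to\infty$ and $k\le H\le N$. Let $D$ be the least integer such that $\alpha:=k2^{-D}\le\eta$. We have
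\begin{equation}\label{eq:D}
2^D\le2k/\eta\le CN^{\mu'-1+2r}\le C\min\{N^2,\ \Gamma^2N^{1-r-3\varepsilon}\}.
\end{equation}
We use the $H$ frequencies in
\[
\Omega=\{2\pi j/(kN):\ H\le j<2H\}\subset[\eta/4,\eta].
\]

Let $q=\lceil g/(1-r)\rceil$ and $J=(q+1)D=O(\log N)$. The cascade has nodes $0,\dots,J$. A node $j\ge1$ \emph{squares} if $q+1$ divides $j$, in which case we put $d_j=2$. Otherwise it \emph{copies}, and $d_j=1$. Write $j=(q+1)D_j+t$ with $0\le t\le q$, so that $D_j$ counts the squarings up to node $j$. The amplitude of node $j$ is
\[
A_j=A\,2^{-D_j}\min\{\Gamma,2^{D_j}\}^{t/q}.
\]
In particular, $A_0=A$, $A_J=A2^{-D}$, and
\begin{equation}\label{eq:amp}
A2^{-D_j}\le A_j\le A\min\{1,\Gamma2^{-D_j}\}.
\end{equation}
Define the coupling $b_j=\nu A_j/A_{j-1}$ at a copying node, and $b_j=\nu A_j/(AA_{j-1}^2)$ at a squaring node. We claim that
\begin{equation}\label{eq:coupling}
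\nu A^{-2}\le\eta,\qquad b_j\le\eta\quad(1\le j\le J).
\end{equation}
Indeed, $\eta/\nu$ is of order $N^{1-r}/\log^4N$, whereas $A^{-2}=N^{2\varepsilon}$. At a copying node, $b_j/\nu\le\Gamma^{1/q}\le N^{(1-r)(1-\varepsilon/g)}$. At a squaring node with $D_j=d+1$, we have $A_{j-1}=A\min\{1,\Gamma2^{-d}\}$, so \eqref{eq:D} gives
\[
b_j/\nu=A^{-2}2^{-d-1}\max\{1,4^d/\Gamma^2\}\le A^{-2}\max\{1,2^D/\Gamma^2\}\le C\max\{N^{2\varepsilon},N^{1-r-\varepsilon}\}.
\]

\subsection{The ideal module}
Fix $\omega\in\Omega$ and $\varphi\in\R$, and let $\theta_n=\omega n+\varphi$. A module is driven by numbers $\chi_n\in[0,1]$. We call this sequence \emph{admissible} if $\alpha\sum_n\chi_n\le1$. The state is $\xi=(S,P,Z^0,\dots,Z^J)\in\C^{J+3}$, starting from $S_0=Ae^{\ii\varphi}$, $P_0=0$ and $Z_0^j=A_je^{\ii\varphi}$. Step $n$ is
\begin{equation}\label{eq:module}
\begin{aligned}
S&\mapsto e^{\ii\omega}S,\\
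P&\mapsto e^{\ii\omega}(1-\nu)P+A\alpha\chi_n,\\
Z^0&\mapsto e^{\ii\omega}Z^0\exp\left(\ii\nu A^{-2}\Re(P\bar S)\right),\\
Z^j&\mapsto e^{\ii\omega}\left[(1-\nu)Z^j+b_j(Z^{j-1})^{d_j}\bar S^{\,d_j-1}\right]\qquad(1\le j\le J).
\end{aligned}
\end{equation}
In real coordinates, with $e_P$ the unit vector in the direction $\Re P$, this has the form
\begin{equation}\label{eq:field}
\xi_n=\xi_{n-1}+\eta\cF(\xi_{n-1})+A\alpha\chi_ne_P.
\end{equation}
Each real coordinate of $\cF$ is an \emph{odd} entire function of at most six real coordinates. By \eqref{eq:coupling} and $\omega\le\eta\le1$, its extension to the unit polydisc of $\C^6$ is bounded by an absolute constant.

We pass to the rotating frame by writing $S_n=Ae^{\ii\theta_n}s_n$, $P_n=Ae^{\ii\theta_n}p_n$ and $Z_n^j=A_je^{\ii\theta_n}\zeta_n^j$. Step $n$ becomes
\begin{equation}\label{eq:slow}
\begin{aligned}
s&\mapsto s,&\qquad p&\mapsto(1-\nu)p+\alpha\chi_ne^{-\ii\theta_n},\\
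\zeta^0&\mapsto\zeta^0e^{\ii\nu\Re(p\bar s)},&\zeta^j&\mapsto(1-\nu)\zeta^j+\nu(\zeta^{j-1})^{d_j}\bar s^{\,d_j-1},
\end{aligned}
\end{equation}
with $s_0=\zeta_0^j=1$ and $p_0=0$. The \emph{output} of the module is $\zeta_N^J$. Put $N_1=N-N/\log N$.

\begin{lemma}\label{lem:ideal}
For admissible sequences, the following statements hold.
\begin{enumerate}
\item[(a)] We have $\|\xi_n\|\le A$. Each coordinate of $e^{-\ii\theta_n}\xi_n$ has total variation $O(\log^4N)$ in $n$.
\item[(b)] A solution of the linearization of \eqref{eq:module}, started at any time with $\|\delta\xi\|\le1$, satisfies $\|\delta\xi_n\|\le4\Gamma$. Each coordinate of $e^{-\ii\theta_n}\delta\xi_n$ has total variation $O(\Gamma\log^4N)$.
\item[(c)] The output depends on $\chi,\omega,\varphi$ only through the sequence $(\chi_n\cos\theta_n)_n$. It is $k$-Lipschitz in this sequence for the $\ell^1$-norm, and it equals $1$ if $\chi=0$.
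\item[(d)] If $\chi$ is the indicator of time $l$, the output is $\Psi_l(\theta_l)$. Here $\Psi_l$ is $2\pi$-periodic, $k$-Lipschitz, bounded by $1$, and independent of $\omega$ and $\varphi$. If $l\le N_1$, then $|\Psi_l(\theta)-e^{\ii k\cos\theta}|\le1/N$ for all $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $s_n=1$. Admissibility gives $|p_n|\le1$ and $\sum_n\nu|p_n|\le1$. Summing a geometric series yields
\begin{equation}\label{eq:phase}
\zeta_n^0=\exp\Big(\ii\alpha\sum_{l\le n}\left(1-(1-\nu)^{n-l}\right)\chi_l\cos\theta_l\Big).
\end{equation}
By convexity of the unit disc, $|\zeta_n^j|\le1$ for all $j$. The total variation of $p$ is at most $2$, and that of each $\zeta^j$ is at most $2\nu N$.

(b) Initially, $|\delta s|,|\delta p|\le1/A$, and $|\delta\zeta^j|\le2^{D_j}/A$ by \eqref{eq:amp}. The perturbation $\delta s$ is constant, and $\delta p$ decays by the factor $1-\nu$ at each step. Thus
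\[
|\delta\zeta_n^0|\le\frac1A+\sum_l\nu\left(|\delta p_l|+|p_l||\delta s|\right)\le\frac3A.
\]
For $j\ge1$, \eqref{eq:slow} gives
\[
|\delta\zeta_n^j|\le(1-\nu)|\delta\zeta_{n-1}^j|+\nu\left(d_j|\delta\zeta_{n-1}^{j-1}|+\frac{d_j-1}A\right).
\]
By induction, $|\delta\zeta_n^j|\le(4\cdot2^{D_j}-1)/A$. Inserting this in the linearization of \eqref{eq:slow} shows that $\delta\zeta^j$ changes by $O(\nu2^{D_j}/A)$ per step. Both claims follow on multiplying by $A_j\le A\Gamma2^{-D_j}$.

(c) By \eqref{eq:phase}, $\zeta_n^0$ is $\alpha$-Lipschitz in the sequence, uniformly in $n$. By \eqref{eq:slow} and $|\zeta^{j-1}|\le1$, node $j$ multiplies this uniform Lipschitz constant by at most $d_j$. Finally, $2^D\alpha=k$. If $\chi=0$, all $\zeta_n^j$ equal $1$.

(d) Only the last assertion remains to be proved. Put $\tau=\lfloor N/((J+1)\log N)\rfloor$, and let $E_j$ be the maximum of $|\zeta_n^j-\exp(\ii2^{D_j}\alpha\cos\theta_l)|$ over $l+(j+1)\tau\le n\le N$. Equations \eqref{eq:phase} and \eqref{eq:slow} give
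\[
E_0\le e^{-\nu\tau},\qquad E_j\le2e^{-\nu\tau}+d_jE_{j-1}.
\]
So $E_J\le2^{D+1}(J+1)e^{-\nu\tau}\le1/N$, by \eqref{eq:D} and $\nu\tau\ge c\log^2N$.
\end{proof}

\subsection{Realization by coRNN neurons}
For an interval $I$ with endpoints $x_-<x_+$, let
\[
\chi_I(u)=\tfrac12\left[\sigma(N^{21}(u-x_-))-\sigma(N^{21}(u-x_+))\right]\in[0,1].
\]

\begin{lemma}\label{lem:real}
If $C_0$ is large enough, then for all $I,\omega,\varphi$ there is a network \eqref{eq:rnn} with $O(\log N)$ neurons that satisfies \eqref{eq:weights}, and an affine function $\hat\xi$ of its state, with the following properties. The coefficients of each real coordinate of $\hat\xi$ have $\ell^1$-norm $O(L)$. For every input sequence such that $\chi_n=\chi_I(u_n)$ is admissible,
\[
\max_n\|\hat\xi_n-\xi_n\|\le N^{-30},\qquad\max_{l\le n}\left\|\frac{\partial X_n}{\partial X_l}\right\|\le C\Gamma\log^4N\le N^g.
\]
\end{lemma}

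\begin{proof}
\emph{Step 1: Matching Taylor polynomials.} Fix an odd integer $K$ with $K\varepsilon\ge2g+40$. The Taylor polynomials of degree $K$ of the functions $x\mapsto\sigma(v^\top x)$, for $v\in\R^7$, span the odd polynomials of degree at most $K$ on $\R^7$. To see this, take a linear functional that annihilates them all. Every odd Taylor coefficient of $\tanh$ is nonzero, so by scaling $v$ the functional annihilates $(v^\top x)^t$ for every odd $t\le K$. These powers span the homogeneous polynomials of degree $t$.

Choose finitely many vectors $v_t$, depending only on $K$, that give a basis. Let $f$ be a real odd function on $\R^7$ whose holomorphic extension to the unit polydisc is bounded by an absolute constant. Then there are real coefficients $c_t=O(1)$ such that, for small $x$,
\begin{equation}\label{eq:taylor}
\sum_tc_t\sigma(v_t^\top x)=f(x)+\mathcal E(x),\qquad|\mathcal E(x)|+\|D\mathcal E(x)\|=O(\|x\|^K).
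\end{equation}
The constants here depend only on $K$, and in particular not on $C_0$.

\emph{Step 2: The network.} For each real coordinate $\iota$ of $\xi$, apply Step 1 to $f(\xi,w)=\cF^\iota(\xi)+w$, a function of six coordinates of $\xi$ and one further variable $w$. Introduce a group of neurons, one for each $t$. To the group of $\Re P$, add two input neurons with activations $\sigma(N^{21}(u-x_-))$ and $\sigma(N^{21}(u-x_+))$. Give them the coefficients $A\alpha/(2\eta)$ and $-A\alpha/(2\eta)$, which have modulus at most $1$. With sums over the whole group of $\iota$, define
\[
\hat\xi^\iota=\xi_0^\iota+\lambda\sum_tc_tz_t,\qquad Y^\iota=\lambda\sum_tc_ty_t,\qquad
w^\iota=\frac{\hat\xi^\iota-\xi_0^\iota+Y^\iota}\lambda=\sum_tc_t(y_t+z_t).
\]
Apart from the input neurons, neuron $t$ of this group has activation $\sigma(v_t^\top(\hat\xi,w^\iota))$, where only the six relevant coordinates of $\hat\xi$ enter. Its argument is affine in the state, as required in \eqref{eq:rnn}. The rows of $\cW$ have $\ell^1$-norm at most $C_K\lambda$, and those of $W$ at most $C_K$, with $C_K$ depending only on $K$. Taking $C_0\ge C_K$ gives \eqref{eq:weights}.

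We now sum \eqref{eq:rnn} over a group with weights $\lambda c_t$. The terms $-y-z$ contribute $-\eta w^\iota$, which cancels the term $w$ in $f$. We obtain the closed system
\begin{equation}\label{eq:closed}
\begin{aligned}
\hat\xi_n&=\hat\xi_{n-1}+\eta\cF(\hat\xi_{n-1})+A\alpha\chi_ne_P+\eta\mathcal E(\hat\xi_{n-1},w_{n-1}),\\
Y_n&=Y_{n-1}+\Dt(\hat\xi_n-\xi_0),
\end{aligned}
\end{equation}
with $\hat\xi_0=\xi_0$ and $Y_0=0$. These identities hold for a step from any state, so we may also linearize them.

\emph{Step 3: Comparison with the ideal module.} As long as $\|\hat\xi\|\le2A$, we have $\|Y\|\le3A$ and $\|w\|\le6A/\lambda$. Then $\mathcal E$ and its derivatives with respect to $(\hat\xi,Y)$ are $O(A^K)=O(N^{-2g-40})$. Let $e_n=\hat\xi_n-\xi_n$. The second derivatives of $\cF$ are bounded, so variation of constants and Lemma \ref{lem:ideal}(b) give
\[
\|e_n\|\le C\Gamma N\Big(N^{-2g-40}+\max_{l<n}\|e_l\|^2\Big).
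\]
By induction, $\|e_n\|\le N^{-g-30}$ for all $n$. This also maintains $\|\hat\xi\|\le2A$.

Now consider a solution of the linearized network that starts at time $l$ with $\|\delta X_l\|\le1/\lambda$. Then $\delta\hat\xi_l$ and $\delta Y_l$ are $O(1)$. Let $\delta\xi$ be the linearized solution of the ideal module with $\delta\xi_l=\delta\hat\xi_l$, and put $B=1+\max_n\|\delta\hat\xi_n\|$. By \eqref{eq:closed}, $\delta Y_n=O(B)$. Hence $\delta\hat\xi$ solves the ideal linearized equation up to an error $O(N^{-g-30}B)$ per step. Lemma \ref{lem:ideal}(b) gives $\delta\hat\xi_n-\delta\xi_n=O(N^{-29}B)$, and therefore $B=O(\Gamma)$. In summary,
\begin{equation}\label{eq:tangent}
\delta\hat\xi_n=\delta\xi_n+O(\Gamma N^{-29}),\qquad w_n=O(1/\lambda),\qquad\delta w_n=O(\Gamma/\lambda).
\end{equation}

\emph{Step 4: The individual neurons.} It remains to show that $\|\delta X_n\|\le C\Gamma\log^4N/\lambda$. This does not follow from \eqref{eq:tangent}, since perturbations could cancel within a group. The activations of the input neurons are not perturbed. For any other neuron, let $v$ consist of the first six entries of its vector $v_t$. By \eqref{eq:tangent} and the bound on $e_n$, the perturbation of its activation at step $n+1$ is
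\[
\delta\sigma_{n+1}=\sigma'(v^\top\xi_n)\,v^\top\delta\xi_n+O(\Gamma/\lambda).
\]
Within the same error, we may replace $\sigma'$ by its Taylor polynomial of degree $K-1$, which is even. Substitute $\xi_n=e^{\ii\theta_n}\tilde\xi_n$ and $\delta\xi_n=e^{\ii\theta_n}\delta\tilde\xi_n$. The result is a trigonometric polynomial in $\theta_n$ that changes sign under $\theta_n\mapsto\theta_n+\pi$. Thus
\[
\delta\sigma_{n+1}=\sum_{|j|\le K,\ j\text{ odd}}B_j(n)e^{\ii j\theta_n}+O(\Gamma/\lambda).
\]
Each $B_j(n)$ is a fixed polynomial in six real coordinates of $\tilde\xi_n$ and six of $\delta\tilde\xi_n$, and is linear in the latter. By Lemma \ref{lem:ideal}(a,b), its supremum and total variation are $O(\Gamma\log^4N)$. Since $j\ne0$ and $K\omega\le\pi$, sums of $e^{\ii j\theta_n}$ over intervals of $n$ have modulus at most $\pi/\omega$.

By \eqref{eq:neuron}, the perturbation of the neuron's state at time $n'$ is
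\[
O(1/\lambda)+h\sum_{n=l}^{n'-1}M^{n'-1-n}\binom\Dt1\delta\sigma_{n+1}.
\]
The powers of $M$ have bounded supremum and total variation. Summation by parts therefore bounds this expression by $C(h/\omega)\Gamma\log^4N+C\Gamma/\lambda$. Since $h/\omega\le4h/\eta=4/\lambda$, the proof is complete.
\end{proof}

\subsection{The network and its readout}
Divide $[-\sqrt3,\sqrt3]$ into $N^{10}$ bins $I$ of equal length, with midpoints $x_I$. The network consists of uncoupled modules from Lemma \ref{lem:real}, one for each bin, each $\omega\in\Omega$, and each of the $N^4$ phases $\varphi=2\pi j/N^4$. It has polynomial width and satisfies \eqref{eq:weights}.

\paragraph{Stability.}
Let $n_0=\lceil\log^3N\rceil$, and let $\mathcal A$ be the event that any three consecutive bins together contain fewer than $n_0$ inputs. Its complement has probability at most
\[
N^{10}(3N^{-9})^{n_0}\le\exp(-\log^3N).
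\]
An input outside $I$ and its neighbors has $\chi_I(u)\le e^{-N}$. So on $\mathcal A$, we have $\alpha\sum_n\chi_I(u_n)\le\eta n_0\le1$ for every bin, and all modules are driven by admissible sequences. The Jacobians are block diagonal, so the network is $N^g$-stable by Lemma \ref{lem:real}.

\paragraph{The $k$-th harmonic.}
Let $\psi_l=\frac1{2\pi}\int_0^{2\pi}\Psi_l(\theta)e^{-\ii k\theta}d\theta$, so that $|\psi_l|\le1$. We use two classical facts about the Bessel function $\mathrm J_k$ \citep[\S2.2 and \S8.2]{watson}:
\[
\frac1{2\pi}\int_0^{2\pi}e^{\ii x\cos\theta-\ii k\theta}d\theta=\ii^k\mathrm J_k(x),\qquad\lim_{k\to\infty}k^{1/3}\mathrm J_k(k)=0.447\ldots>0.
\]
By Lemma \ref{lem:ideal}(d), $\psi_l=\ii^k\mathrm J_k(k)+O(1/N)$ for $l\le N_1$. Fix $i\le N_1$. Since $k\le N$,
\begin{equation}\label{eq:psi}
|\psi_i|^{-1}\le Ck^{1/3},\qquad|\psi_l/\psi_i|\le2\quad(l\le N_1).
\end{equation}

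\paragraph{The readout.}
Writing $\langle\cdot\rangle$ for the average over all $\omega$ and $\varphi$, define
\[
F=\Re\Big[\psi_i^{-1}\sum_Ix_I\left\langle e^{-\ii k(\omega i+\varphi)}\,\zeta_N^J(I,\omega,\varphi)\right\rangle\Big].
\]
The actual readout $\hat F$ is given by the same formula, with $e^{-\ii\theta_N}\hat Z_N^J/A_J$ in place of $\zeta_N^J$. It is affine in $X_N$. By \eqref{eq:D} and $\varepsilon<\frac12$, we have $1/A_J\le CN^{5/2}$. So the norm of the readout is at most $Ck^{1/3}N^{10}L/A_J\le N^{15}$.

We claim that $\hat F$ is within $L^2$-distance $C/N$ of $\sum_lf(l)u_l$, where
\begin{equation}\label{eq:f}
f(l)=\Re\Big[\frac{\psi_l}{\psi_i}\mathcal D(l-i)\Big],\qquad\mathcal D(t)=\frac1H\sum_{j=H}^{2H-1}e^{2\pi\ii jt/N}.
\end{equation}
Both quantities are bounded by a power of $N$, so the complement of $\mathcal A$ makes a negligible contribution. On $\mathcal A$, Lemma \ref{lem:real} gives $|\hat F-F|\le N^{-15}$. Since $e^{-\ii k\varphi}$ has average zero, we may replace $\zeta_N^J$ by $\zeta_N^J-1$ in $F$. Lemma \ref{lem:ideal}(c) and the telescoping bound $\sum_I\chi_I(u)\le1$ then give $|F|\le Ck^{4/3}N\le CN^{7/3}$ on $\mathcal A$. The sum $\sum_lf(l)u_l$ obeys the same bound.

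Let $\mathcal B\subset\mathcal A$ be the event that the inputs lie in distinct bins, at distance at least $N^{-20}$ from all endpoints. Its complement has probability $O(N^{-8})$. So $\mathcal A\setminus\mathcal B$ contributes $O(N^{7/3-4})$ to the $L^2$-distance.

On $\mathcal B$, Lemma \ref{lem:ideal}(c) allows us to replace each $\chi_I$ by the indicator of $I$, with an exponentially small total error. Empty bins then contribute zero. For the bin containing $u_l$, Lemma \ref{lem:ideal}(d) shows that the average over $\varphi$ is a Riemann sum of a $2k$-Lipschitz function. Therefore
\[
\left\langle e^{-\ii k(\omega i+\varphi)}\Psi_l(\omega l+\varphi)\right\rangle=\psi_l\,\mathcal D(l-i)+O(kN^{-4}).
\]
For this bin, $x_I=u_l+O(N^{-10})$. Summing over $l$ and using \eqref{eq:psi}, we get $F=\sum_lf(l)u_l+O(N^{-5/3})$ on $\mathcal B$. This proves the claim.

\paragraph{Conclusion.}
We have $f(i)=1$. If $\mu'=1$, then $H=N$ and $\mathcal D(l-i)=0$ for $l\ne i$. So \eqref{eq:filter} gives $Q_i(N^{15})\ge1-C/N$ for all $i\le N_1$.

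In general, Parseval's identity gives $\sum_{l=1}^N|\mathcal D(l-i)|^2=N/H$. If $N/4\le i\le3N/4$ and $l>N_1$, then $N/5\le l-i\le3N/4$, and hence
\[
|\mathcal D(l-i)|\le\frac1{H\sin(\pi(l-i)/N)}\le\frac2H.
\]
Together with \eqref{eq:psi} and $k\le H$, this yields
\[
\|f\|_2^2\le\frac{4N}H+\frac{CNk^{2/3}}{H^2}\le\frac{CN}H.
\]
By \eqref{eq:filter} and $H\to\infty$, we conclude that $Q_i(N^{15})\ge cH/N\ge c'N^{\mu'-1}$. \qed

\end{document}
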